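\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smin}{s_{\min}}
\newcommand{\Var}{\operatorname{Var}}

\title{Privacy Amplification Through Synthetic Data:\\
Deep Generators and Noisy Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Samples from a hidden, differentially private linear generator can be much more private than the generator itself. We ask whether this holds for deep networks whose layers are all trained on private data by noisy gradient descent. First, we show that it can fail: after one ReLU layer of arbitrarily large width, $l$ samples can retain a fraction $l/(l+\pi-1)$ of the model's privacy loss. Conversely, centering the activations, which does not change the function class, restores amplification. For spectrally bounded networks of width $d$ whose features do not collapse, the privacy loss is multiplied by $l/d$, up to logarithmic factors, under output perturbation and under noisy gradient descent run for bounded time on any smooth, possibly non-convex loss. For longer runs we determine the worst-case loss, including its leading constant. If training separates trajectories at exponential rate at most $\kappa$, hiding the generator removes the last $\log(d/l)/(2\kappa)$ units of training time from the privacy budget, and in general no more.
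\end{abstract}

\section{Introduction}

Private synthetic data is usually produced by training a neural generator with noisy gradients \citep{Abadi2016} and sampling from it. The samples are then certified by post-processing, as though the weights had been published. Audits that see only the samples often find far less leakage than this certificate allows \citep{Annamalai2024a}.

\citet{Pierquin2025} gave a first explanation. They proved that a few samples from a high-dimensional linear model, privatized by output perturbation, reveal less than the model. They left open the two extensions that separate this model from practice: neural networks, and training by noisy gradient descent. Their analysis uses the law of a product of Gaussian matrices. In a trained network the output is nonlinear in the weights, and the weights are not Gaussian, since each gradient depends on all earlier noise.

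This paper makes both extensions. We measure privacy loss by the square $\mu^2$ of the Gaussian DP parameter \citep{Dong2022}, which adds up under composition. We write $d$ for the width and seed dimension, and $l$ for the number of released points.

In Section~\ref{sec:neg} we identify two obstructions. Hidden features with nonzero mean, such as ReLU features, can reduce amplification to a constant factor at every width. Features of total variance $r$ cannot give a factor better than about $l/r$.

In Section~\ref{sec:pos} we prove amplification once these obstructions are removed. Under output perturbation the factor is of order $l/r$ (Theorem~\ref{thm:out}). Our main result, Theorem~\ref{thm:ngd}, treats noisy gradient descent on all layers and gives the factor $l/d$, up to logarithms, over a bounded training time. It also yields the optimal accounting rule for longer runs (Theorem~\ref{thm:sharp}). Suppose that composition charges $\nu^2$ per unit of time, that training lasts a time $\mathsf t$, and that trajectories separate at rate at most $\kappa$. For small step sizes, the worst-case loss is
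\[
\mu^2_{\rm synthetic}=\frac{\nu^2}{2\kappa}\log\Big(1+\widetilde\Theta\Big(\frac ld\Big)e^{2\kappa\mathsf t}\Big),
\qquad\text{compared with}\qquad \mu^2_{\rm composition}=\nu^2\mathsf t .
\]
Here $\widetilde\Theta$ hides logarithms and a factor of $\mathsf t$. Our upper bounds hold even if the random seeds are published, and our lower bounds hold even if they are secret. Complete proofs are in the appendix.

\medskip\noindent\textbf{Related work.}
The closest results concern linear generators under output perturbation. \citet{Pierquin2025} approximate the trade-off function of $l$ points of $\R^n$ within an error of order $n\sqrt{l/(d-n)}$. \citet{Pierquin2026} show that amplification survives unlimited release when the Frobenius norm of the model is bounded. They also audit autoencoders trained by DP-SGD, without a formal guarantee in that case.

For generators trained by noisy SGD, \citet{Min2026} find the asymptotic power of membership tests as the dataset grows. They fix the parameter dimension and assume a regular family of output laws with nonsingular Fisher information. In that regime they can certify more samples than we do. Our bounds are non-asymptotic, track the width, and assume nothing about the density of the output. \citet{Ge2026}, as summarized by \citet{Min2026}, bound the leakage of a fixed scalar score of the samples, whereas we allow every test. \citet{Lin2021} and \citet{Neunhoeffer2024} study samples from generators trained without privacy noise.

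Several of our tools have precedents. Steering two runs together by shifting their noise underlies amplification by iteration \citep{Feldman2018,Altschuler2022}. There the parameters must meet. Here only $l$ outputs must meet, and the directions that matter move as the features are learned. Lemma~\ref{lem:shift} is a form of fully adaptive Gaussian composition \citep{Smith2022,Koskela2023}. The conversion of weight noise into activation noise appears in \citet{Kingma2015}, Gaussian concentration for generators in \citet{Seddik2020}, and the stability recursion in \citet{Hardt2016}. Losses built to preserve or magnify the trace of one record were used for last-iterate auditing by \citet{Annamalai2024b} and \citet{Cebere2025}.

\section{Background \& Preliminaries}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_\op$ for the operator norm, and $\smin(X)=\min_{\|u\|=1}\|Xu\|$.

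\subsection{Differential Privacy}

Datasets $\D,\D'$ of size $m$ are adjacent if one record is replaced. Let $\Phi$ be the standard normal c.d.f.\ and put $\Psi_\mu(s)=\Phi(\Phi^{-1}(s)+\mu)$. This function is concave and increasing. The trade-off function between $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$, that is, the least type II error as a function of the type I error, is $G_\mu=1-\Psi_\mu$ \citep{Dong2022}.

\begin{definition}
A mechanism $\mathcal M$ is \emph{$(\mu,\delta)$-GDP} if, for all adjacent $\D,\D'$ and all tests $0\le f\le1$,
\[\E f(\mathcal M(\D))\le\Psi_\mu\big(\E f(\mathcal M(\D'))\big)+\delta .\]
It \emph{leaks $(\mu,\delta)$} if, for some adjacent pair, the total variation distance between its outputs is at least $(1-\delta)(2\Phi(\mu/2)-1)$.
\end{definition}

The first property says that all trade-off functions are at least $G_\mu-\delta$. It implies $(\varepsilon,2\delta)$-DP with $\varepsilon=\mu^2/2+\mu\sqrt{2\log(1/\delta)}$. It also bounds total variation by $2\Phi(\mu/2)-1+\delta$, so the second property is its converse up to the $\delta$ terms. Throughout, $0<\delta\le1/2$.

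\subsection{Deep Generator Setting}

A generator has parameters $\theta=(\psi,V,c)$ and computes
\[g_\theta(z)=Vx_\psi(z)+c,\qquad V\in\R^{n\times d},\quad c\in\R^n,\quad n\le d .\]
We call $x_\psi:\R^d\to\R^d$ the \emph{body}. Seeds are drawn from $\mathcal N(0,I_d)$, and the \emph{feature variance} is $r(\psi)=\E_z\|x_\psi-\E_zx_\psi\|^2$. Let $Z=(z_1,\dots,z_l)$ be i.i.d.\ seeds, independent of training. For a function $y$, let $y(Z)$ be the matrix with columns $y(z_i)$. The synthetic dataset is $Y=g_\theta(Z)$.

Fix a constant $K\ge2$.

\begin{definition}[Centered network]\label{def:net}
Let $\phi$ be a $K$-Lipschitz activation, applied entrywise. Let $\rho\in[0,1]$, $\alpha\in(0,1]$ and $\alpha L\le K$. For $\psi=(W_j,b_j,U_j)_{j\le L}$ with $W_j,U_j\in\R^{d\times d}$, set $x_0=z$,
\[a_j=W_jx_{j-1}+b_j,\qquad h_j=\phi(a_j)-\E_z\phi(a_j),\qquad x_j=\rho x_{j-1}+\alpha U_jh_j,\]
and $x_\psi=x_L$. Blocks of $\psi$ may be frozen, meaning neither trained nor perturbed.
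\end{definition}

A \emph{perceptron} has $\rho=0$, $\alpha=1$ and frozen $U_j=I$. A \emph{residual network} has $\rho=1$; with $\alpha=1/L$ its depth is unrestricted. The case $L=0$ is the linear generator with a bias.

Centering is mean-only batch normalization \citep{Salimans2016} with exact population statistics. The means are taken over seeds, so computing them uses no further private data. They can be absorbed into later biases, so centered and uncentered networks represent the same functions. The difference lies in the coordinates in which noise is added and sensitivity is measured.

\section{Releasing Synthetic Data from Uncentered or Collapsed Features}\label{sec:neg}

In this section the model is privatized by \emph{output perturbation}: $\theta=v(\D)+\sigma N$, where $N$ is standard Gaussian and $\|v(\D)-v(\D')\|\le\Delta$ for adjacent datasets. Publishing $\theta$ is $(\Delta/\sigma,0)$-GDP.

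\subsection{Uncentered Features}

\begin{proposition}\label{prop:relu}
Consider $g(z)=V\phi(Wz)$ with $n=1$, without centering or biases. For $\xi\sim\mathcal N(0,1)$, suppose that $\chi=\Var\phi(\xi)/(\E\phi(\xi))^2$ lies in $(0,\infty)$. Let $\sigma=d^{-1/2}$ and $\Delta=\mu\sigma$. Let the unperturbed values of $(W,V)$ be $(0,0)$ on $\D$ and $(0,\Delta\one^\top/\sqrt d)$ on $\D'$. For fixed $l$ and $\mu$, as $d\to\infty$, the trade-off function between the two laws of $Y$ converges on $(0,1)$ to
\[G_{\mu\sqrt{l/(l+\chi)}} .\]
For ReLU, $\chi=\pi-1$.
\end{proposition}

One scalar sample from a wide ReLU generator thus keeps a fraction $1/\pi$ of the loss, and twenty samples keep over $90\%$. The parameters here have norm at most $\mu\sigma$. This is the regime in which linear generators amplify privacy even under unlimited release \citep{Pierquin2026}.

\subsection{Features of Small Variance}

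\begin{proposition}\label{prop:low}
Let $v(\D)=(\psi_0,0,0)$, and let $v(\D')$ differ only by setting $c_1=\Delta$. Suppose that with probability at least $1-\delta$ the perturbed body has mean zero, is $K$-Lipschitz, and has $r(\psi)\le r$. Then $Y$ leaks $(\mu,2\delta)$ with
\[\mu^2=\frac{\Delta^2}{\sigma^2}\cdot\frac{l}{l+2r+4K^2\log(1/\delta)} .\]
\end{proposition}

Width alone is therefore not enough, even for two linear layers. A first layer of rank one and norm one, perturbed with $\sigma=1/d$, has $r(\psi)\approx2$ for every large $d$.

\section{Privacy Amplification for Centered Generators}\label{sec:pos}

The letter $C$ denotes positive constants, which may change between occurrences. They depend only on $K$ and on any other constants named in the statement.

\subsection{Output Perturbation}

Our first bound applies to any architecture with two regularity properties.

\begin{definition}
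A set $\mathcal B$ of body parameters is \emph{$K$-tame} if, for all $\psi,\psi'\in\mathcal B$, the map $x_\psi$ has mean zero and is $K$-Lipschitz, and
\[\|x_\psi-x_{\psi'}\|_{L^p}:=(\E_z\|x_\psi-x_{\psi'}\|^p)^{1/p}\le K\sqrt p\,\|\psi-\psi'\|\qquad(p\ge2).\]
\end{definition}

\begin{theorem}\label{thm:out}
Let $\mathcal B$ be $K$-tame, $\Delta\le1$ and $\sigma\sqrt d\le K$. Suppose that, for every dataset, the unperturbed $V$ has $\|V\|_\op\le K$, and with probability at least $1-\delta$ the perturbed body satisfies $\psi\in\mathcal B$ and $r(\psi)\ge r$. Then releasing $(Z,Y)$ is $(\mu,7\delta)$-GDP with
\[\mu^2=C\,\frac{l+\log(1/\delta)}{r}\cdot\frac{\Delta^2}{\sigma^2}.\]
\end{theorem}

Together with Proposition~\ref{prop:low} and post-processing, this shows that for feature variance of order $r$ and $l\ge\log(1/\delta)$, the worst-case factor has order $\min\{1,l/r\}$. The output dimension plays no role. The condition $\sigma\sqrt d\le K$ only asks that the noise have bounded operator norm, like the weights. The next result checks the other hypotheses.

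\begin{proposition}\label{prop:var}
\begin{enumerate}
\item[(a)] The centered networks whose matrices have operator norm at most $M$ form a $C$-tame set, with $C$ depending on $K$ and $M$.
\item[(b)] If such a network is residual and $\alpha KM^2\le1/2$, then $r(\psi)\ge(1-\alpha KM^2)^{2L}d\ge e^{-4K^2M^2}d$.
\item[(c)] Take a centered perceptron with nonconstant $\phi$, $\|W_j\|_\op\le K$ and $\|b_j\|_\infty\le K$. Perturb all $W_j,b_j$ with $1/K\le\sigma\sqrt d\le K$. With probability at least $1-Ce^{-d/C}$, the resulting matrices have operator norm at most $4K$ and $r(\psi)\ge d/C$. Here $C$ also depends on $\phi$.
\end{enumerate}
\end{proposition}

By (c), a centered ReLU perceptron at this noise level has a factor of order $l/d$ for all bounded trained weights, in contrast with Proposition~\ref{prop:relu}. By (b), the same holds for deep residual networks at arbitrarily small noise, with a constant independent of the depth.

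\subsection{Noisy Gradient Descent}

We now train all layers, from a data-independent $\theta_0$, by
\begin{equation}\label{eq:ngd}
\theta_{t+1}=\theta_t-\eta f_t(\theta_t;\D)+\sigma\sqrt\eta\,N_{t+1},\qquad 0\le t<T,
\end{equation}
with i.i.d.\ standard Gaussian $N_t$, and release $Y=g_{\theta_T}(Z)$. For DP-SGD with a fixed batch schedule, $f_t$ is the average clipped gradient on batch $t$. The training time is $\eta T$.

The generator is a centered network whose activation has a $K$-Lipschitz derivative, such as GELU, SiLU or tanh. We assume $\eta\le1$ and $\sigma\sqrt d\le K$. Let $\Theta$ be the set of parameters whose matrices have operator norm at most $K+2$. We make three assumptions.
\begin{enumerate}
\item[(H1)] \emph{Smoothness.} On $\Theta$, each $f_t(\cdot;\D)$ is $\beta$-Lipschitz and its $(\psi,V)$-component has norm at most $\beta$. The map $\theta\mapsto\theta-\eta f_t(\theta;\D)$ is $(1+\eta\kappa)$-Lipschitz, where $0\le\kappa\le\beta$. One can always take $\kappa=\beta$.
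\item[(H2)] \emph{Sensitivity.} On $\Theta$, $\|f_t(\theta;\D)-f_t(\theta;\D')\|\le\gamma_t$ for adjacent datasets. The sequence $(\gamma_t)$ may depend on the pair, in which case the bounds below are maximized over pairs.
\item[(H3)] \emph{No blow-up or collapse.} For every dataset, with probability at least $1-\delta$, all matrices in $\theta_0,\dots,\theta_T$ have operator norm at most $K$, and $r(\psi_T)\ge d/R$.
\end{enumerate}
Composition charges $\mu_{\rm comp}^2=\eta\sigma^{-2}\sum_{t<T}\gamma_t^2$ for this algorithm. Put $\Lambda=\log\frac{d(L+2)}{\eta\delta}$. For an integer $S$ with $1/\eta\le S\le T$, define the sensitivity of the last $S$ steps as
\[\Delta_S=\max\Big\{\eta\sum_{t=T-S}^{T-1}(1+\eta\kappa)^{T-1-t}\gamma_t,\ \ \max_{1\le k\le1/\eta}\sqrt{\frac\eta k}\sum_{t=T-k}^{T-1}\gamma_t\Big\}.\]

\begin{theorem}[Amplification for noisy gradient descent]\label{thm:ngd}
Assume (H1)--(H3). There is $C=C(K,\beta,R)$ such that, if $\Delta_S\le1$ and $l+\Lambda\le d/C$, then releasing $(Z,Y)$ is $(\mu,5\delta)$-GDP with
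\[\mu^2=\frac\eta{\sigma^2}\sum_{t<T-S}\gamma_t^2\;+\;C\Lambda\,\frac{l+\Lambda}{d}\cdot\frac{\Delta_S^2}{\sigma^2}.\]
\end{theorem}

\begin{proof}[Sketch of proof (details in Appendix~\ref{app:ngd})]
We shift the noise of the run on $\D'$ so that it produces the release of the run on $\D$. The privacy cost is the total squared shift. The first $T-S$ steps are matched exactly, which gives the first term. Afterwards the parameters drift apart by at most $\Delta_S$, independently of $Z$. By centering, the $l$ outputs then differ by only about $\Delta_S\sqrt l$. The feature matrix has singular values of order $\sqrt d$, so a change of size $\Delta_S\sqrt{l/d}$ in $V$ cancels this difference.

Making that change in the last step alone would lose a factor $1/\eta$. Making it earlier alters the later gradients of every layer, and so moves the features it was aimed at. We therefore correct repeatedly, over windows that halve in length. Since only the noise of $V$ is shifted, the corrections may look ahead at all the future noise of the body. A second-difference estimate for the network shows that a window of length $\tau$ leaves an error of about $\Delta_S\sqrt{l\tau}$. The next window removes it at a cost that does not depend on $\tau$. In the last step we match the two conditional Gaussian laws exactly.
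\end{proof}

For clipped training of residual networks, (H3) holds automatically.

\begin{corollary}[DP-SGD]\label{cor:sgd}
Take a residual network with $\alpha K^3\le1/2$ and initial operator norms at most $K/3$. Suppose that the per-example gradients are $\beta$-Lipschitz on $\Theta$ and are clipped to norm $G\le\beta$. Suppose also that $1\le\eta T\le K$, $G\eta T\le K/3$ and $\sigma\sqrt{\eta Td}\le K/9$. There is $C=C(K,\beta)$ such that, for any fixed batch schedule with $\sigma\mu_{\rm comp}\le1/C$ and any $l$ with $l+\Lambda\le d/C$, releasing $(Z,Y)$ is $(\mu,5\delta)$-GDP with
\[\mu^2=C\Lambda\,\frac{l+\Lambda}{d}\,\mu_{\rm comp}^2 .\]
\end{corollary}

\noindent\textbf{Interpretation.}
Take full batches and $\sigma=s/\sqrt d$, so that the accumulated noise has operator norm $O(s)$. Then $\mu_{\rm comp}$ has order $\sqrt d/(ms)$, whereas the synthetic data has $\mu=\widetilde O(\sqrt l/(ms))$. The required dataset size is set by the size of the release and depends on the width only through logarithms. The smoothness assumption does not hide a dependence on the width. For example, the maximum mean discrepancy loss with a Gaussian kernel satisfies it with $\beta$ independent of $d$, $n$ and $L$ (Appendix~\ref{app:cor}).

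\subsection{The Optimal Accounting Rule}

When $\kappa>0$, the sensitivity $\Delta_S$ grows exponentially in $S$, and for long runs the best choice has $S<T$. The resulting bound is sharp. Let $\gamma_t=\gamma$ and $\nu=\gamma/\sigma$, so that $\mu_{\rm comp}^2=\nu^2\eta T$. Define
\[\bar\kappa=\frac{\log(1+\eta\kappa)}{\eta}\in[\log(1+\kappa),\kappa],\qquad
\Gamma(x)=\frac1{2\bar\kappa}\log\big(1+x\,e^{2\bar\kappa\eta T}\big).\]

\begin{theorem}\label{thm:sharp}
Let $\kappa>0$, $\nu\le1$, $\eta T\ge1$ and $l\le d$. There is $C=C(K,\beta,R,\kappa)$ with the following properties.
\begin{enumerate}
\item[(i)] Under (H1)--(H3), releasing $(Z,Y)$ is $(\mu_+,5\delta)$-GDP with $\mu_+^2=\nu^2\,\Gamma(C\Lambda^2l/d)$.
\item[(ii)] Take any residual architecture, with $\theta_0=0$, $\sigma\sqrt{\eta Td}\le1/(6K)$ and $\Lambda\le d/C$. There is a sequence of losses satisfying (H1)--(H3), with $\beta=\kappa$ and $R=2$, for which $Y$ alone leaks $(\mu_-,\delta)$ with $\mu_-^2=\nu^2\,\Gamma\big(l/(C\eta Td)\big)$.
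\end{enumerate}
\end{theorem}

\noindent\textbf{Discussion.}
The two bounds differ only inside the logarithm, and they locate a critical training time
\[\mathsf t_*=\frac{\log(d/l)}{2\bar\kappa}.\]
For $\eta T\le\mathsf t_*$, both equal $\nu^2(l/d)e^{2\bar\kappa\eta T}$ up to logarithmic factors. For $\eta T\ge\mathsf t_*$, both equal
\[\nu^2\Big(\eta T-\mathsf t_*+O\big(\log(2\Lambda\eta T)\big)\Big).\]
For instance, let $\eta T=a\,\mathsf t_*$ with $a>1$ fixed. Let $d\to\infty$ with $l\le d^{0.99}$ and with $L$, $1/\eta$, $1/\delta$ polynomial in $d$. Then $\mu_\pm^2/\mu_{\rm comp}^2\to1-1/a$. The reason is that a record's trace is smaller than the sampling noise by a factor of about $\sqrt{l/d}$, and training needs time $\mathsf t_*$ to magnify it that much.

\section{Conclusion \& Perspectives}

Amplification through synthetic data extends to deep generators trained by noisy gradient descent, with no noise beyond that already used in training. It rests on centered features, large feature variance, and limited expansion during training. Each of the three is needed, by Propositions~\ref{prop:relu} and~\ref{prop:low} and Theorem~\ref{thm:sharp}(ii).

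Our constants grow rapidly with $K$, so the bounds describe scaling laws and do not yet give a numerical accountant. We assume a dense output layer and exact centering. For gradient training we also need smooth activations, and we do not exploit secret subsampling. The extremal loss in Theorem~\ref{thm:sharp} changes once during training, and natural losses may be much more stable. Diffusion and autoregressive samplers, which reuse their output layer, remain to be studied.

\section*{Impact Statement}

These results can support tighter certificates for synthetic data. They also show that ordinary design choices can remove the amplification, so training noise should not be reduced without checking the hypotheses and constants.

\appendix

\section{Auxiliary Results}

We use three standard facts \citep{BLM,Vershynin}.
\begin{enumerate}
\item[(F1)] An $M$-Lipschitz real function $f$ of a standard Gaussian vector satisfies $\Pr(f-\E f>Mu)\le e^{-u^2/2}$, $\Var f\le M^2$ and $\|f-\E f\|_{L^p}\le CM\sqrt p$.
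\item[(F2)] A standard Gaussian $n\times d$ matrix has operator norm at most $\sqrt n+\sqrt d+u$ with probability at least $1-e^{-u^2/2}$.
\item[(F3)] Let $\xi_1,\dots,\xi_l\ge0$ be i.i.d.\ with $\|\xi_1\|_{L^p}\le M\sqrt p$ for all $p\ge2$, and let $t\ge1$. With probability at least $1-e^{-t}$, we have $\sum_i\xi_i^2\le CM^2(l+t)$ and $\max_i\xi_i^2\le CM^2(t+\log l)$.
\end{enumerate}

\subsection{Concentration of features}

\begin{lemma}\label{lem:feat}
Let $y:\R^d\to\R^d$ have mean zero and be $M$-Lipschitz, and let $r=\E\|y\|^2$.
\begin{enumerate}
\item[(a)] We have $r\le M^2d$, and $\|Ay\|_{L^p}\le CM\sqrt p\,\|A\|$ for every matrix $A$ and $p\ge2$.
\item[(b)] For a fixed unit vector $u$, $\|y(Z)u\|\le\sqrt r+M\sqrt{2t}$ with probability at least $1-e^{-t}$.
\item[(c)] With probability at least $1-e^{-t}$,
\[\tfrac23\sqrt r-CM\sqrt{l+t}\le\smin(y(Z))\le\|y(Z)\|_\op\le\tfrac43\sqrt r+CM\sqrt{l+t}.\]
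\end{enumerate}
\end{lemma}

\begin{proof}
Each coordinate of $y$ has variance at most $M^2$. If $A_i$ are the rows of $A$, Minkowski's inequality and (F1) give $\|Ay\|_{L^p}^2\le\sum_i\|\langle A_i,y\rangle\|_{L^p}^2\le CM^2p\|A\|^2$. This proves (a).

The map $Z\mapsto\|y(Z)u\|$ is $M$-Lipschitz. Its second moment is $r$, because the columns are independent and centered. Its mean therefore lies in $[\sqrt r-M,\sqrt r]$, and (F1) gives (b).

Take a $1/4$-net of the unit sphere of $\R^l$ with at most $9^l$ points. By (F1) and a union bound, with probability at least $1-e^{-t}$ we have $|\|y(Z)u\|-\sqrt r|\le w:=CM\sqrt{l+t}$ on the net. Hence $\|y(Z)\|_\op\le\frac43(\sqrt r+w)$ and $\smin(y(Z))\ge\sqrt r-w-\frac14\|y(Z)\|_\op$.
\end{proof}

\subsection{Shifting Gaussian noise}

\begin{lemma}\label{lem:shift}
Let $N=(N_1,\dots,N_k)$ be independent standard Gaussian vectors, independent of a random variable $\omega$. Let $u_i$ be a measurable function of $(\omega,N_1,\dots,N_{i-1})$. For every measurable $0\le f\le1$,
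\[\E f(\omega,N+u)\le\Psi_\mu(\E f(\omega,N))+\Pr\Big(\sum_i\|u_i\|^2>\mu^2\Big).\]
\end{lemma}

\begin{proof}
Replace $u_i$ by zero from the first index at which the running sum exceeds $\mu^2$. This preserves the measurability condition and accounts for the last term, so we may assume $\sum_i\|u_i\|^2\le\mu^2$. By concavity of $\Psi_\mu$ we may also fix $\omega$.

We use induction on $k$; the case $k=0$ is trivial. Now $u_1$ is deterministic. Put $\mu'=(\mu^2-\|u_1\|^2)^{1/2}$ and $f_1(y)=\E f(y,N_2,\dots,N_k)$. Conditioning on $N_1$, the induction hypothesis gives
\[\E f(N+u)\le\E\Psi_{\mu'}(f_1(N_1+u_1))=\Pr\big((N_1+u_1,\xi-\mu')\in A\big),\]
where $\xi$ is an independent standard normal and $A=\{(y,s):s\le\Phi^{-1}(f_1(y))\}$. The standard Gaussian measure of $A$ is $\E f(N)$, and the shift $(u_1,-\mu')$ has norm $\mu$. The Neyman--Pearson lemma bounds the right side by $\Psi_\mu(\E f(N))$.
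\end{proof}

The next lemma uses a shift to change the covariance of the output as well as its mean.

\begin{lemma}\label{lem:last}
Let $X,\tilde X\in\R^{d\times l}$, $M,\tilde M\in\R^{n\times l}$ and $s>0$. Suppose that $\varsigma=\smin(\tilde X)>0$ and $\|X-\tilde X\|\le\varsigma/6$. Let $N',N''$ be independent standard Gaussian $n\times d$ matrices. There is a measurable function $u$ of these data and of $N'$, not involving $N''$, such that
\[\tilde M+\tfrac s{\sqrt2}(N'+N''+u)\tilde X\ \overset{\rm law}=\ M+\tfrac s{\sqrt2}(N'+N'')X .\]
With probability at least $1-\delta$,
\[\|u\|\le\frac{\sqrt2\,\|M-\tilde M\|}{s\varsigma}+6\big(\sqrt n+\sqrt{2\log(1/\delta)}\big)\frac{\|X-\tilde X\|}\varsigma .\]
\end{lemma}

\begin{proof}
Write $\tilde X=QA$, with $A=(\tilde X^\top\tilde X)^{1/2}$ and $Q^\top Q=I_l$. Put $F=(X-\tilde X)A^{-1}$, so that $\|F\|\le\|X-\tilde X\|/\varsigma\le1/6$. The matrix $\Sigma=A^{-1}X^\top XA^{-1}=(Q+F)^\top(Q+F)$ satisfies $\|\Sigma-I\|\le3\|F\|\le1/2$. Thus $E=(2\Sigma-I)^{1/2}-I$ is well defined. Since $|\sqrt y-1|\le|y-1|$ for $y\ge0$, we have $\|E\|\le6\|F\|$. Set
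\[u=\Big(\tfrac{\sqrt2}s(M-\tilde M)A^{-1}+N'QE\Big)Q^\top .\]
The left side of the claimed identity is then $M+\frac s{\sqrt2}\big(N'Q(I+E)+N''Q\big)A$. Its rows are independent Gaussians with covariance $s^2A\Sigma A=s^2X^\top X$, as required. Finally, $\|N'QE\|$ has second moment $n\|E\|^2$ and is $\|E\|$-Lipschitz in $N'$, so (F1) gives the bound.
\end{proof}

\subsection{Differences between networks}

For a function $y$ of the seed, put $|y|_p=\|y(Z)\|+\sqrt l\,\|y\|_{L^p}$. The $L^p$ norm is always taken over a fresh seed, with the parameters held fixed. Let $\|\cdot\|_*$ denote $\|\cdot\|_{L^p}$ or $|\cdot|_p$, with $p\ge2$. Both norms are monotone in the pointwise Euclidean norm, and both satisfy $\|y-\E_zy\|_*\le3\|y\|_*$.

Suppose that functions $a_j^\circ,h_j^\circ,x_j^\circ$ satisfy $x_0^\circ=0$ and
\begin{equation}\label{eq:rec}
\|a_j^\circ\|_*\le C\|x_{j-1}^\circ\|_*+w,\quad
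\|h_j^\circ\|_*\le C\|a_j^\circ\|_*+w,\quad
\|x_j^\circ\|_*\le\|x_{j-1}^\circ\|_*+\alpha(C\|h_j^\circ\|_*+w).
\end{equation}
Then $\|x_j^\circ\|_*\le(1+C\alpha)\|x_{j-1}^\circ\|_*+C\alpha w$. Since $\alpha L\le K$, all the norms in \eqref{eq:rec} are at most $Cw$.

\begin{lemma}\label{lem:diff}
Let $\psi,\tilde\psi$ be centered networks whose matrices have operator norm at most $M$. For $y\in\{a_j,h_j,x_j\}$, with $C=C(K,M)$,
\[\|\tilde y-y\|_*\le C\max_i\Big(\|(\tilde W_i-W_i)x_{i-1}\|_*+\|\tilde b_i-b_i\|_*+\|(\tilde U_i-U_i)h_i\|_*\Big).\]
Moreover, $y$ is $C$-Lipschitz in $z$, and $\|\tilde y-y\|_{L^p}\le C\sqrt p\,\|\tilde\psi-\psi\|$.
\end{lemma}

\begin{proof}
Expand each product as $\tilde W\tilde x-Wx=\tilde W(\tilde x-x)+(\tilde W-W)x$. The differences then satisfy \eqref{eq:rec}, with $w$ equal to the displayed maximum. Each block multiplies the Lipschitz constant in $z$ by at most $1+\alpha KM^2$. The functions $x_i$ and $h_i$ have mean zero, so Lemma~\ref{lem:feat}(a) gives the last claim.
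\end{proof}

\section{Proofs of Section~\ref{sec:neg}}

\subsection{Proof of Proposition~\ref{prop:relu}}

Let $H=\phi(WZ)$, $a=\E\phi(\xi)$ and $s^2=\Var\phi(\xi)$. Given $Z$, the rows of $WZ$ are i.i.d.\ $\mathcal N(0,Z^\top Z/d)$, and $Z^\top Z/d\to I_l$ in probability. Since $\phi$ is Lipschitz, Chebyshev's inequality gives, in probability,
\[H^\top\one/d\to a\one,\qquad H^\top H/d\to\Sigma:=s^2I+a^2\one\one^\top .\]
Given $H$, the release is Gaussian with covariance $H^\top H/d$. Its mean is $0$ on $\D$ and $\mu H^\top\one/d$ on $\D'$. As $\Sigma$ is invertible, convexity of total variation and bounded convergence show that the two laws converge in total variation to $\mathcal N(0,\Sigma)$ and $\mathcal N(\mu a\one,\Sigma)$. The errors of all tests therefore converge uniformly, and so the trade-off functions converge on $(0,1)$. The squared Mahalanobis distance between the limits is $\mu^2a^2l/(s^2+la^2)=\mu^2l/(l+\chi)$. For ReLU, $a^2=1/(2\pi)$ and $s^2=1/2-1/(2\pi)$. \qed

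\subsection{Proof of Proposition~\ref{prop:low}}

Let $X=x_\psi(Z)$, which has the same law on both datasets. Given $X$, the average of the first row of $Y$ is Gaussian, with mean $0$ or $\Delta$ and variance $\sigma^2(1+\|X\one/l\|^2)$. By Lemma~\ref{lem:feat}(b), $\|X\one/l\|^2\le(2r+4K^2\log(1/\delta))/l$ with probability at least $1-2\delta$. Threshold the average at $\Delta/2$. The conditional advantage of this test is always nonnegative, and on that event it is at least $2\Phi(\mu/2)-1$. \qed

\section{Proofs of Section~\ref{sec:pos}}

\subsection{Proof of Theorem~\ref{thm:out}}

Put $q^2=l+\log(1/\delta)$. If $q^2>r/C$, post-processing suffices, so assume $q^2\le r/C$. Let $\omega$ consist of $Z$ and the noise on $(\psi,c)$, and use the same $\omega$ for both datasets. Let $X,\tilde X$ be the two feature matrices, and let $V^0,\tilde V^0$ be the unperturbed output matrices. Given $\omega$, the releases are $M+\sigma NX$ and $\tilde M+\sigma N\tilde X$, where $N$ is the noise on $V$ and
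\[M-\tilde M=(V^0-\tilde V^0)X+\tilde V^0(X-\tilde X)+(c-\tilde c)\one^\top .\]
The two bodies are independent of $Z$, and their parameters are within distance $\Delta$. By tameness, Lemma~\ref{lem:feat} and (F3), with probability at least $1-3\delta$,
\[\|X-\tilde X\|\le C\Delta q,\qquad\|M-\tilde M\|\le C\Delta q,\qquad\smin(\tilde X)\ge\sqrt r/2 .\]
On this event Lemma~\ref{lem:last} applies, because $\Delta\le1$ and $q^2\le r/C$. Write $N=(N'+N'')/\sqrt2$. Shift $N''$ by the matrix $u$ of that lemma on the event, and by zero otherwise. The shifted release on $\D'$ and the release on $\D$, each taken jointly with $Z$, are within total variation $3\delta$.

Since $n\le d$ and $\log(1/\delta)\le r\le K^2d$, we have $\sqrt n+\sqrt{2\log(1/\delta)}\le C/\sigma$. Thus $\|u\|\le C\Delta q/(\sigma\sqrt r)$ except with probability at most $4\delta$. Lemma~\ref{lem:shift} completes the proof. \qed

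\subsection{Proof of Proposition~\ref{prop:var}}

Part (a) is contained in Lemma~\ref{lem:diff}. For (b), the mean minimizes the $L^2$ distance, so
\[\|h_j\|_{L^2}\le\|\phi(a_j)-\phi(b_j)\|_{L^2}\le KM\|x_{j-1}\|_{L^2}.\]
Hence $\|x_j\|_{L^2}\ge(1-\alpha KM^2)\|x_{j-1}\|_{L^2}$. Now use $\|x_0\|^2_{L^2}=d$ and $1-s\ge e^{-2s}$ on $[0,1/2]$.

For (c), we may assume that $d$ is large. The operator norm bounds follow from (F2). We argue by induction over the $L\le K$ layers. Condition on the earlier layers, and suppose that $x=x_{j-1}$ is $C$-Lipschitz with $\E\|x\|^2\ge d/C$. Let $w_i$ be the $i$-th perturbed row of $W_j$, and put $\xi_i=\Var_z\phi(a_{j,i})$. The $\xi_i$ are independent, their sum is $\E_z\|x_j\|^2$, and $0\le\xi_i\le C\|w_i\|^2$. In particular $\E\xi_i^2\le C$. For independent seeds $z,z'$,
\[\E\xi_i=\tfrac12\E\big(\phi(a_{j,i}(z))-\phi(a_{j,i}(z'))\big)^2 .\]
Given $z,z'$, the pair $(a_{j,i}(z),a_{j,i}(z'))$ is Gaussian. By Lemma~\ref{lem:feat}(a),(c) and Chebyshev's inequality, with probability at least $1/2$ over $z,z'$ its mean has norm at most $C$ and its covariance has eigenvalues in $[1/C,C]$. On this compact family of Gaussian laws the displayed expectation is continuous. It is also positive, since $\phi$ is continuous and nonconstant. Thus $\E\xi_i\ge1/C$. Finally, $e^{-s}\le1-s+s^2/2$ for $s\ge0$, and the Chernoff bound gives
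\[\Pr\Big(\sum_i\xi_i\le\tfrac12\sum_i\E\xi_i\Big)\le\exp\Big(-\frac{(\sum_i\E\xi_i)^2}{8\sum_i\E\xi_i^2}\Big)\le e^{-d/C}.\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{thm:ngd}}\label{app:ngd}

Fix an ordered adjacent pair $\D,\D'$. Write
\[\Delta=\Delta_S,\qquad q=\sqrt{l+\Lambda},\qquad B=A\Delta q,\qquad\tau_*=\epsilon/\sqrt\Lambda .\]
The constants $A\ge1$ and $\epsilon\in(0,1]$ are chosen in Step 4. The constants $C$ in Steps 1--3 do not depend on them. Once they are chosen, the hypotheses $\Delta\le1$ and $q^2\le d/C$ make $q/\sqrt d$ and $B/\sqrt d$ as small as we need. In particular $B\le\sqrt d$.

\medskip\noindent\textbf{Step 1: the shifts.}
Let $\theta_t$ be the run on $\D$. We construct a run $\tilde\theta_t$ on $\D'$, from the same initialization, by shifting the noise. In Lemma~\ref{lem:shift}, let $\omega$ consist of $\theta_0$, $Z$, and the $(\psi,c)$-components of $N_t$ for all $t>T-S$. Order the remaining Gaussians as
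\[N_1,\dots,N_{T-S},\quad N^V_{T-S+1},\dots,N^V_{T-1},\quad N',N'',\qquad\text{where }N_T^V=(N'+N'')/\sqrt2 .\]

For $t<T-S$, shift $N_{t+1}$ by $\sqrt\eta\,(f_t(\theta_t;\D')-f_t(\theta_t;\D))/\sigma$. Then $\tilde\theta_t=\theta_t$ for all $t\le T-S$.

For $t\ge T-S$, define the \emph{anticipated body}
\[\hat\psi_t=\psi_t+\sigma\sqrt\eta\sum_{i=t+1}^TN_i^\psi .\]
It is determined by $\psi_t$ and $\omega$. It satisfies $\hat\psi_T=\psi_T$ and $\hat\psi_{t+1}-\hat\psi_t=-\eta f_t^\psi(\theta_t;\D)$, so its increments contain no noise term. Let $X_t$ be its feature matrix on $Z$. Define $\tilde X_t$ in the same way from $\tilde\psi_t$, and define the residual
\[Q_t=\tilde V_t\tilde X_t-V_tX_t+(\tilde c_t-c_t)\one^\top .\]

Let $J\ge0$ be the largest integer with $\eta2^J\le\tau_*$, or $J=0$ if there is none. For $0\le k\le J$, put $t_k=T-2^{J-k}$ and $\tau_k=\eta2^{J-k}$. Put $t_{J+1}=T$. Then
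\[\tau_*/2\le\tau_0\le1,\qquad t_0\ge T-S,\qquad J\le C\Lambda,\qquad\textstyle\sum_k\tau_k\le2 .\]
Window $k$ runs from time $t_k$ to time $t_{k+1}$. No shift is made between times $T-S$ and $t_0$. In a window $k<J$, we add to $\tilde V$ the total correction
\[P_k=-Q_{t_k}\tilde X_{t_k}^{+}\]
in equal parts, by shifting the noise of $V$. Here ${}^+$ is the Moore--Penrose inverse. The matrix $P_k$ is known at time $t_k$ given $\omega$, so these shifts are admissible. Their total squared norm is $2\|P_k\|^2/(\sigma^2\tau_k)$.

Window $J$ is the final step, and we set $P_J=0$. Until Step 5, all $V$-components at time $T$ denote their values \emph{before} the last noise is added.

\medskip\noindent\textbf{Step 2: a good event.}
For $t\ge T-S$, let $\theta_t'$ be the run on $\D'$ started from $\theta_{T-S}$ with unshifted noise. Decompose
\[\tilde\theta_t-\theta_t=\zeta_t+e_t,\qquad\zeta_t=\theta_t'-\theta_t,\qquad e_t=\tilde\theta_t-\theta_t' .\]
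The processes $\zeta_t$ and $\hat\psi_t$ are independent of $Z$. The process $e_t$ depends on $Z$ and vanishes for $t\le t_0$.

Work on the event in (H3) for $\D$. By induction, $\theta'_t\in\Theta$ and $\|\zeta_{t+1}\|\le(1+\eta\kappa)\|\zeta_t\|+\eta\gamma_t$. Also $\|\zeta_{t+1}-\zeta_t\|\le\eta\beta\|\zeta_t\|+\eta\gamma_t$. The two terms in the definition of $\Delta_S$ therefore give
\begin{equation}\label{eq:zeta}
\|\zeta_t\|\le\Delta\le1,\qquad\|\zeta_{t_{k+1}}-\zeta_{t_k}\|\le C\Delta\sqrt{\tau_k}.
\end{equation}
Further, $\|\hat\psi_t-\psi_T\|\le\beta$ for $t\ge t_0$, so the anticipated bodies have bounded operator norms. We also have $\|\hat\psi_{t_{k+1}}-\hat\psi_{t_k}\|\le\beta\tau_k$.

Evaluate the layers at the bodies $\hat\psi_{t_k}$, $0\le k\le J+1$, and write $\partial y$ for the change of a layer $y$ over window $k$. Condition on $\theta_0$ and the noise, and apply Lemmas~\ref{lem:feat} and~\ref{lem:diff} and (F3), with deviation parameter $C\Lambda$. This gives (E1)--(E3) below. Fact (F2) and $\sigma\sqrt d\le K$ give (E4). There are at most $C(L+1)(J+2)$ statements in all. By a union bound, they hold together with (H3) on an event $\mathcal G$ of probability at least $1-2\delta$.
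\begin{enumerate}
\item[(E1)] $\|y(Z)\|_\op\le C\sqrt d$ for $y\in\{x_j,h_j\}$, and $\smin(X_T)\ge\sqrt d/C$.
\item[(E2)] $\|Fy(Z)\|\le Cq\|F\|$, whenever $F$ is a matrix block of $\zeta_{t_k}$ or of $\zeta_{t_{k+1}}-\zeta_{t_k}$, and $y$ is the input to that block at time $t_k$.
\item[(E3)] $|\partial y|_2\le C\tau_kq$ and $\max_i\|\partial y(z_i)\|+\|\partial y\|_{L^4}\le C\tau_k\sqrt\Lambda$ for $y\in\{a_j,h_j,x_j\}$.
\item[(E4)] The sum of the unshifted noise terms added to $V$ in a window $k<J$ has operator norm at most $C\sqrt{\tau_k}$.
\end{enumerate}
Steps 3 and 4 are deterministic arguments on $\mathcal G$.

\medskip\noindent\textbf{Step 3: one window.}
First suppose that $\|e_{t_k}\|\le B/\sqrt d$ for some $k\le J+1$. Write $Dy=\tilde y-y$ for the difference between the layers of the two anticipated bodies at time $t_k$. Apply Lemma~\ref{lem:diff} with the norm $|\cdot|_4$. On $Z$, use (E2) for the blocks of $\zeta$ and (E1) for the blocks of $e$. For the $L^4$ norms use Lemma~\ref{lem:feat}(a). This gives
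\begin{equation}\label{eq:first}
|Dy|_4\le C\big(\Delta q+\sqrt d\,\|e_{t_k}\|\big)\le CB .
\end{equation}
By (E3), $\|X_{t_k}-X_T\|\le Cq$. Together with (E1) and \eqref{eq:first}, this yields
\begin{equation}\label{eq:smin}
\smin(\tilde X_{t_k})\ge\sqrt d/C .
\end{equation}
For $k<J$ it follows that $P_k\tilde X_{t_k}=-Q_{t_k}$ and $\|P_k\|\le C\|Q_{t_k}\|/\sqrt d$. Since $e_{t_0}=0$, the first inequality of \eqref{eq:first} and (E2) also give $\|Q_{t_0}\|\le C\Delta q$.

Now let $k\le J$, and suppose that $\|e_t\|\le B/\sqrt d$ for all $t\le t_{k+1}$. Then $\tilde\theta_t\in\Theta$ for $t<t_{k+1}$. Write $\tau=\tau_k$. We claim that
\begin{equation}\label{eq:window}
\|Q_{t_{k+1}}-Q_{t_k}-P_k\tilde X_{t_k}\|\le CB\big(\sqrt\tau+\tau\sqrt\Lambda\big).
\end{equation}
Use superscripts $0$ and $1$ for the times $t_k$ and $t_{k+1}$, always with anticipated bodies. For a parameter or a layer, put $\square y=(\tilde y^1-y^1)-(\tilde y^0-y^0)$. View $P_k$ as a vector supported on the $V$-block. By (H1),
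\begin{equation}\label{eq:box}
\square\theta-P_k=(\zeta_{t_{k+1}}-\zeta_{t_k})+e^\circ,\qquad\|e^\circ\|\le\beta\tau B/\sqrt d .
\end{equation}

Let $W$ be any matrix of the body, and let $y$ be its input. We have the identity
\begin{equation}\label{eq:prod}
\square(Wy)=\tilde W^1\,\square y+(\tilde W^1-\tilde W^0)\,Dy+(\square W)\,y^0+(\tilde W^1-W^1)\,\partial y .
\end{equation}
We bound its last three terms in the norm $|\cdot|_2$.
\begin{itemize}
\item Anticipation gives $\|\tilde W^1-\tilde W^0\|\le\beta\tau$. By \eqref{eq:first}, the second term is at most $C\tau B$.
\item By \eqref{eq:box}, \eqref{eq:zeta}, (E1), (E2) and Lemma~\ref{lem:feat}(a), the third term is at most $C(\Delta q\sqrt\tau+\tau B)\le CB\sqrt\tau$. The same bound holds for $|\square b_j|_2$.
\item By (E3), the fourth term is at most $C(\Delta+B/\sqrt d)\tau q\le C\tau B$.
\end{itemize}
For the activation, note that $a^1=a^0+\partial a$, $\tilde a^0=a^0+Da$ and $\tilde a^1=a^0+Da+\partial a+\square a$. Since $\phi$ and $\phi'$ are $K$-Lipschitz, we have, entrywise,
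\begin{equation}\label{eq:act}
|\square\phi(a)|\le K|\square a|+K|Da|\,|\partial a| .
\end{equation}
By H\"older's inequality, \eqref{eq:first} and (E3), the entrywise product has $|\cdot|_2$-norm at most
\[|Da|_4\Big(\max_i\|\partial a(z_i)\|+\|\partial a\|_{L^4}\Big)\le CB\tau\sqrt\Lambda .\]
Centering is linear, so it commutes with $\square$. Hence $\square a_j,\square h_j,\square x_j$ satisfy \eqref{eq:rec} with $w=CB(\sqrt\tau+\tau\sqrt\Lambda)$. It follows that $\|\square X\|\le CB(\sqrt\tau+\tau\sqrt\Lambda)$.

Finally, apply \eqref{eq:prod} to the output layer, and subtract $P_k\tilde X^0=P_kX^0+P_kDX$:
\[Q^1-Q^0-P_k\tilde X^0=\tilde V^1\square X+(\tilde V^1-\tilde V^0-P_k)DX+(\square V-P_k)X^0+(\tilde V^1-V^1)\partial X+(\square c)\one^\top .\]
The first term is controlled by $\|\tilde V^1\|_\op\le C$. In the second, the matrix in parentheses is drift plus unshifted noise. By (H1) and (E4) its operator norm is at most $C\sqrt\tau$, so this term is at most $CB\sqrt\tau$. The last three terms are bounded by $CB\sqrt\tau$ exactly as for the body, using \eqref{eq:box}. This proves \eqref{eq:window}.

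\medskip\noindent\textbf{Step 4: the corrections stay small.}
We show by induction over the windows that $\|e_t\|\le B/\sqrt d$ for all $t\le T$. Suppose this holds up to time $t_k$, with $k\le J$. Step 3 gives
\begin{equation}\label{eq:res}
\|Q_{t_0}\|\le C\Delta q,\qquad\|Q_{t_{i+1}}\|\le CB\big(\sqrt{\tau_i}+\tau_i\sqrt\Lambda\big)\quad(0\le i<k),
\end{equation}
and $\sqrt d\,\|P_i\|\le C\|Q_{t_i}\|$ for $i\le k$. As long as $\|e_t\|\le1$, both $\tilde\theta_t$ and $\theta'_t$ lie in $\Theta$. A step then multiplies $\|e_t\|$ by at most $1+\eta\beta$ and adds at most the norm of that step's correction. The total duration is at most $1$. So, for $t\le t_{k+1}$, up to and including the first time that $\|e_t\|>1$,
\[\sqrt d\,\|e_t\|\le\exp(\beta)\sqrt d\sum_{i\le k}\|P_i\|\le C_0\Delta q+C_0B(\sqrt\epsilon+\epsilon).\]
Here we summed geometric series and used $\tau_0\le\tau_*$ when $k\ge1$. The constant $C_0\ge1$ does not depend on $A$ or $\epsilon$. Choose $A=2C_0$, and choose $\epsilon$ with $C_0(\sqrt\epsilon+\epsilon)\le1/2$. The right side is then at most $B\le\sqrt d$. Thus $\|e_t\|$ never exceeds $1$, and the induction closes.

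Consequently \eqref{eq:res} holds with $k=J$. From now on $C$ may depend on $A$ and $\epsilon$. Since $\tau_J=\eta$, \eqref{eq:window} and \eqref{eq:first} give
\begin{equation}\label{eq:end}
\|Q_T\|\le\|Q_{t_J}\|+CB(\sqrt\eta+\eta\sqrt\Lambda),\qquad\|\tilde X_T-X_T\|\le CB .
\end{equation}

\medskip\noindent\textbf{Step 5: the last noise and the total cost.}
Condition on everything except $N'$ and $N''$. Apply Lemma~\ref{lem:last} with $s=\sigma\sqrt\eta$, features $X_T,\tilde X_T$, and means $M=V_TX_T+c_T\one^\top$ and $\tilde M=M+Q_T$. Shift $N''$ by the resulting $u$ if the hypotheses of the lemma hold, and by zero otherwise. Whether they hold is determined by the conditioning, and by \eqref{eq:smin} and \eqref{eq:end} they hold on $\mathcal G$. So the shifted release on $\D'$ and the release on $\D$, each taken jointly with $Z$, are within total variation $2\delta$.

On $\mathcal G$, outside a further event of probability $\delta$,
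\[\|u\|^2\le\frac{C\|Q_T\|^2}{\sigma^2\eta d}+CB^2 .\]
We have $B^2\le K^2B^2/(\sigma^2d)$. By \eqref{eq:res} and \eqref{eq:end}, the total squared shift after time $T-S$ is at most
\[\frac C{\sigma^2d}\Big(\sum_{k=0}^J\frac{\|Q_{t_k}\|^2}{\tau_k}+B^2(1+\eta\Lambda)\Big)
\le\frac{CB^2}{\sigma^2d}\Big(\frac1{\tau_0}+J+1+\Lambda\sum_{k=0}^J\tau_k\Big)
\le\frac{C\Lambda\Delta^2q^2}{\sigma^2d}.\]
On $\mathcal G$, the shifts up to time $T-S$ cost at most $\eta\sigma^{-2}\sum_{t<T-S}\gamma_t^2$. The total therefore exceeds $\mu^2$ with probability at most $3\delta$. Lemma~\ref{lem:shift} and the total variation error $2\delta$ give $(\mu,5\delta)$-GDP. \qed

\subsection{Proof of Corollary~\ref{cor:sgd} and an example}\label{app:cor}

Clipping is a projection onto a ball, so it preserves Lipschitz constants. Thus (H1) holds with $\kappa=\beta$. By (F2) and L\'evy's maximal inequality, all partial sums of the noise in all matrix blocks have operator norm at most
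\begin{equation}\label{eq:levy}
3\sigma\sqrt{\eta Td},\quad\text{except with probability }2(2L+1)e^{-d/2}\le\delta/2 .
\end{equation}
Initialization, drift and noise then each contribute at most $K/3$ to every operator norm. Proposition~\ref{prop:var}(b) gives (H3) with $R=e^{4K^4}$. By Cauchy--Schwarz and $\eta T\le K$, we have $\Delta_T^2\le C\eta\sum_t\gamma_t^2=C\sigma^2\mu_{\rm comp}^2$. Now apply Theorem~\ref{thm:ngd} with $S=T$. \qed

\medskip\noindent\textbf{A loss with dimension-free smoothness.}
Let $k(y,y')=e^{-\|y-y'\|^2/2}$. The per-example maximum mean discrepancy loss is
\[\ell(\theta;y)=\E k(g_\theta(z),g_\theta(z'))-2\E k(g_\theta(z),y).\]
Take a parallelogram in $\Theta$ with sides $u,u'$, so that $\square\theta=0$. By Lemmas~\ref{lem:feat}(a) and~\ref{lem:diff}, the first differences of all layers and of $g$ have $L^4$ norms at most $C\|u\|$ and $C\|u'\|$. Then \eqref{eq:prod}, \eqref{eq:act} and \eqref{eq:rec}, used in $L^2$, give $\|\square g\|_{L^2}\le C\|u\|\|u'\|$. The gradient and Hessian of $k$ are bounded by absolute constants, so $|\square\ell|\le C\|u\|\|u'\|$. Letting $u\to0$ shows that $\nabla_\theta\ell$ is $C$-Lipschitz on the convex set $\Theta$, with $C=C(K)$.

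\subsection{Proof of Theorem~\ref{thm:sharp}}

For an integer $S$, put $A_S=(1+\eta\kappa)^S=e^{\bar\kappa\eta S}$.

\medskip\noindent\textbf{Upper bound.}
Let $x=C_1\Lambda^2l/d$, with $C_1$ large, and let $y=xA_T^2$. Consider any $S$ with $1/\eta\le S\le T$ and $xA_S^2\le1$. We have $\Delta_S\le C\gamma A_S$ and $\gamma\le K/\sqrt d$. So $\Delta_S\le1$ when $C_1$ is large. Also $l+\Lambda\le2l\Lambda\le2d/C_1$. Theorem~\ref{thm:ngd} applies and gives
\[\mu^2\le\nu^2\big(\eta(T-S)+(C/C_1)\,xA_S^2\big).\]

If $y\le1$, take $S=T$. For large $C_1$ the bound is at most $\nu^2y/(4\bar\kappa)\le\nu^2\Gamma(x)$.

If $y>1$, let $S<T$ be the largest integer with $xA_S^2\le1$. Then $\eta(T-S)\le(\log y)/(2\bar\kappa)+1$. When $\eta S\ge1$, use the bound above. When $\eta S<1$, match all $T$ steps exactly as in Step 1, at cost $\nu^2\eta T$ on the event in (H3). In both cases
\[\mu^2\le\nu^2\Big(\frac{\log y}{2\bar\kappa}+2\Big)\le\nu^2\,\Gamma(e^{4\kappa}x).\]

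\medskip\noindent\textbf{Lower bound.}
Fix $0\le S\le T$. Records are bits $s\in\{0,1\}$, and the loss at step $t$ is
\[\ell_t(\theta;s)=-m\gamma\,s\,c_1-\tfrac\kappa2\,\one\{t\ge T-S\}\,c_1^2 .\]
It depends only on $c_1$, the mean of the generator's first coordinate. Let $f_t$ be the average gradient. Then (H1) and (H2) hold with $\beta=\kappa$. All other parameters receive only noise. By \eqref{eq:levy}, their operator norms stay below $1/(2K)$ with probability at least $1-\delta/2$. Proposition~\ref{prop:var}(b) then gives $r(\psi_T)\ge(1-\alpha L/(4K))^2d\ge d/2$, so (H3) holds.

Let $\D$ contain only zeros, and let $\D'$ contain a single one. Put $u=\eta(T-S)$. An increment of $c_1$ made at step $t$ is multiplied by $A_{\min\{S,T-1-t\}}$ by the end of training. The final $c_1$ is therefore Gaussian, with the same variance on both datasets, and
\[\text{difference of means}=\gamma\Big(uA_S+\frac{A_S-1}\kappa\Big),\qquad\text{variance}\le\sigma^2A_S^2\Big(u+\frac1{2\kappa}\Big).\]
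Let $X$ be the final feature matrix. The variables $c_1$, $V$ and $X$ are independent. Given $X$, the average of the first row of $Y$ is $c_1$ plus an independent centered Gaussian of variance $\sigma^2\eta T\|X\one/l\|^2$. By Lemma~\ref{lem:feat}(a),(b), $\|X\one/l\|^2\le Cd/l$ with probability at least $1-\delta$. Thresholding midway between the two means, as in Proposition~\ref{prop:low}, shows that $Y$ leaks $(\mu,\delta)$ with
\begin{equation}\label{eq:lb}
\frac{\mu^2}{\nu^2}=\frac{\big(u+(1-A_S^{-1})/\kappa\big)^2}{u+1/(2\kappa)+C\eta Td/(lA_S^2)} .
\end{equation}

Now put $y=lA_T^2/(\eta Td)$. For $S=T$ we have $A_T\ge1+\kappa$, so \eqref{eq:lb} is at least $\min\{y,1\}/C$. If $y\ge1$, we can instead take the least $S\ge0$ with $A_S^2\ge\eta Td/l$. Then $S\le T$ and $u\ge(\log y)/(2\bar\kappa)-1$, and \eqref{eq:lb} is at least $u^2/(u+C)\ge u-C$. For a suitable constant $C_2$, the better of the two choices gives
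\[\frac{\mu^2}{\nu^2}\ge\max\Big\{\frac{\min\{y,1\}}{C_2},\ \frac{\log y-C_2}{2\bar\kappa}\Big\}\ge\frac1{2\bar\kappa}\log\Big(1+\frac yC\Big)=\Gamma\Big(\frac l{C\eta Td}\Big).\]
The second inequality uses the first term of the maximum when $y\le2e^{C_2}$, and the second term otherwise. \qed

\end{document}
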